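# Whom to Interview First: Dynamic Selection under One-Sided Implicit Bias of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A manager interviews candidates one at a time, may irrevocably shortlist $k$ of them, and fails if she misses the best. The candidates belong to a fixed number of groups, each a constant fraction of a large pool, and true rank is independent of group. Implicit bias may distort comparisons between groups. It preserves the order within each group and its direction is known, but its size and its existence are not.

We let the manager choose which group to interview next. Up to an additive $O(\log k)$ slots, we determine every combination of worst-case guarantees that she can achieve across the different levels of bias. A one-parameter mechanism that interviews the most disfavored group first achieves all of them. For two groups and $0\le\gamma\le1$, failing with probability at most $\varepsilon$ without bias and at most $\varepsilon^\gamma$ under every such bias takes
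$$\max\{e,\ e\gamma+e^{1+1/e}-e\}\,\ln(1/\varepsilon)+O(\log\log(1/\varepsilon))$$
slots. Protection is therefore free, to first order, for $\gamma\le0.555$. At $\gamma=1$ the constant is $3.927$, against $4.311$ for random arrival order and $5.437$ for fixed quotas. For bias of unrestricted size, we also find an exactly minimax mechanism for every pool and every $k$.

## 1 Introduction

### 1.1 Motivation

Li [1] asked how to build a shortlist online when evaluations may be biased against a minority, and neither the existence nor the severity of the bias is known. He showed that mild bias seriously harms the standard group-blind rule. He then studied two remedies, a designated slot and a minority window, through bounds and simulations.

His paper leaves open which policy is best. Its conclusion points to broader classes of strategies, to policies that learn about the bias as they run, and to the possibility that the arrival order of the groups matters a great deal.

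We treat these questions together by making the order of the groups part of the policy. We obtain three results.

1. **One family of mechanisms suffices (Theorem 6.1 and Corollary 6.2).** Take any mechanism with $k$ slots, however it schedules, learns and selects. If the pool is large and the direction of the bias is known, a *minority-first* mechanism with $k+O(\log k)$ slots does at least as well without bias. It also does at least as well in the worst case at every level of bias simultaneously. An explicit formula gives the number of slots needed for any list of guarantees, to the same accuracy.

2. **Order and slot sharing change the leading constant (Theorem 4.4 and Proposition 5.1).** Suppose there are $m$ groups and the size of the bias is unrestricted. Per unit of $\ln(1/\varepsilon)$, fixed quotas need $em$ slots. The best policy in random order needs $m+\sqrt{2m}+O(1)$, and the best schedule needs $m+\frac12\ln m+O(1)$.

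3. **The minimax problem has an exact solution (Theorem 3.3).** If only the worst case over unrestricted bias matters, it is optimal to interview whole groups in decreasing order of size. Adaptive scheduling gains nothing.

### 1.2 Implicit Bias

Kleinberg and Raghavan [2] showed that reserving a place for a disfavored group can increase true utility in static selection. Celis, Mehrotra and Vishnoi [3] studied such interventions for rankings.

In online selection, Salem and Gupta [4] model bias by a partial order. Correa, Cristi, Dütting and Norouzi-Fard [5] find the optimal single-choice rule when groups are incomparable and arrive in random order. Benomar, Chzhen, Schreuder and Perchet [6] add a budget of reliable comparisons between groups.

In these online models the manager knows which comparisons to trust. In Li's model she does not, and this creates a trade-off between performance with and without bias. Our way of stating that trade-off is borrowed from the study of consistency and robustness in algorithms with predictions [7].

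### 1.3 The Secretary Problem

Gilbert and Mosteller [8] solved the unbiased problem with $k$ choices. A single exploration period already gives failure probability $e^{-k/e}$ up to polynomial factors; see Ortiz-Angel and Soto [9].

Feldman and Tennenholtz [10] introduced incomparable queues with shared or preassigned slots. Sun, Zhang and Zhang [11] found the optimal multiple-choice rule for equal queues that advance at the same pace. Ramsey, Kuchta, Morayne and Sulkowska [12] solve the finite single-choice problem for two equal pools in random order. Kuchta and Morayne [13] study pools that arrive one after another.

Each of these papers fixes the schedule in advance. We know of no earlier result that optimizes over schedules of the groups, or that determines the achievable guarantees when the size of the bias is unknown.

## 2 Theoretical Framework

### 2.1 The Model

**Group Labels.** There are $n$ candidates in $m\ge2$ groups, with known sizes $n_1,\dots,n_m\ge pn$, where $p>0$. The true ranking is uniformly random and independent of the labels. Each group waits in its own uniformly shuffled queue.

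**The Class of Algorithms.** At each step a *mechanism* chooses a nonempty queue and interviews its next candidate. It sees the perceived relative order of everyone interviewed so far, and irrevocably selects or rejects the candidate. It may be adaptive and randomized, and it has $k$ slots.

In *random order*, which is Li's setting, the sequence of groups is instead a uniformly random arrangement of the labels.

**Utility Function.** The mechanism fails if it does not select the truly best candidate.

**The Form of the Bias.** A *bias* is a possibly randomized rule, independent of the queues, that turns the true ranking into the perceived one. It must satisfy the following condition.

> If $y$ is truly better than $x$, and the group index of $y$ is at least that of $x$, then $y$ is perceived as better than $x$.

Thus the order within each group is preserved, and lower indices are disfavored. We call group 1 the *minority*, whatever its size. For $m=2$ these are Li's two assumptions.

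A bias has *level at most $j$* if the best member of each group has perceived rank at most $j$ times their true rank. This extends Li's ceiling, which concerns the overall best candidate, to the best of each group. Both of his examples have level at most $j$: adding $j-1$ to minority ranks, and multiplying them by $j$. Every bias has level at most $n$, so we call the case $j=n$ *unrestricted*.

**The Existence of the Bias.** For a given mechanism, $f_0$ is its failure probability when the perceived ranking is the true one. For $1\le j\le n$, $f_j$ is its largest failure probability over biases of level at most $j$. Thus $f_0\le f_1\le\dots\le f_n$.

### 2.2 Notation

A *contender* is perceived as better than everyone interviewed earlier. A *record* is better than all earlier members of its own group. Constants in $O(\cdot)$ depend only on $m$ and $p$, except in expansions as $m\to\infty$, where they are absolute.

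Let $I(z)=z\ln z-z+1$. It increases from $0$ to $1$ on $[1,e]$. Define
$$C_0=1,\qquad \theta_h=1/C_h,\qquad C_h=C_{h-1}e^{\theta_{h-1}},$$
so that $C_1=e$ and $C_2=e^{1+1/e}$. Define continuous nondecreasing functions on $[0,1]$ by $\psi_0=0$ and
$$
\psi_h(\theta)=\begin{cases}0,&0\le\theta\le\theta_h,\\ C_h\theta-1,&\theta_h\le\theta\le\theta_{h-1},\\ e^\theta-1+\psi_{h-1}(\theta),&\theta_{h-1}\le\theta\le1.\end{cases}
$$
They satisfy
$$\max\{0,\ C_h\theta-1\}\le\psi_h(\theta)\le\psi_h(1)=h(e-1).\tag{1}$$
The lower bound follows by induction, because $(e^\theta-1)/\theta\ge C_h-C_{h-1}$ for $\theta\ge\theta_{h-1}$.

For $0\le b\le a$ and $d\ge0$, let
$$K(a,b,d)=\max\left\{ea,\ \min_{\theta_{m-1}\le\theta\le1}\frac{b+a(e^\theta-1)+d\,\psi_{m-1}(\theta)}{\theta}\right\}.\tag{2}$$
We will show that $K(a,b,\ln j)$ is essentially the number of slots needed to have $f_0\le e^{-a}$ and $f_j\le e^{-b}$. Taking $\theta=\theta_{m-1}$ shows that $K\le C_ma$.

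## 3 Optimal Solutions under Unrestricted Bias

### 3.1 The Record Game

The *separating bias* sorts candidates by group, with group $m$ on top. It reduces our problem to the following *record game*.

There is one row of $n_g$ cells for each group. Cell $i$ of a row contains a record with probability $1/i$, independently of all other cells. A player opens each row from left to right and may switch between rows adaptively. She may select up to $k$ records as they appear, and a record in cell $i$ is worth $i$.

Her *loss* is the expected total worth of the records she rejects. The expected worth of all records is $n$, so her loss and her expected payoff add up to $n$.

**Lemma 3.1.** *Under the separating bias, every mechanism induces a strategy for the record game, and fails with probability equal to its loss divided by $n$. Conversely, every strategy defines a mechanism with that failure probability under every bias.*

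*Proof.* Relative ranks within groups are independent, and the $i$th in a group is uniform on $\{1,\dots,i\}$ [14]. The best candidate lies in group $g$ with probability $n_g/n$, independently of all orders within groups.

Given the within-group comparisons so far, a record in cell $i$ is therefore the best candidate with probability $(n_g/n)(i/n_g)=i/n$. A non-record is never the best. Under separation there is no other information, and the relative ranks of non-records act only as private randomness.

For the converse, a strategy uses only within-group comparisons, which no bias changes. ∎

Shortening rows cannot increase the optimal loss, since the player can simulate the missing cells.

We will also use a moment bound. Let $Z$ count the records in cells $i\ge xy$ of a row of length $y$, where $0<x\le1$. Then for $z\ge1$,
$$\mathbb E\,z^Z\le z\,x^{-(z-1)}.\tag{3}$$
Indeed, the first such cell contributes a factor of at most $z$. Each later cell contributes $1+(z-1)/i\le(i/(i-1))^{z-1}$.

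### 3.2 Analysis of the Optimal Algorithm

Let $v(r)$ be the value of continuing with $r$ slots. Placing a cell of index $i$ before this continuation gives the value
$$(A_iv)(r)=\left(1-\tfrac1i\right)v(r)+\tfrac1i\max\{v(r),\ i+v(r-1)\},\qquad (A_iv)(0)=v(0)=0.$$
The operator $A_i$ is monotone. It also preserves the property of being nondecreasing and concave. To see this, note that the increments of the maximum are those of $v$ with $i$ inserted in sorted position.

The next lemma is a multiple-choice form of a familiar exchange argument. See [15] for the ordering of two-point rewards with a single choice.

**Lemma 3.2.** *If $v$ is nondecreasing and concave and $i\le i'$, then $A_iA_{i'}v\le A_{i'}A_iv$.*

*Proof.* Fix $r\ge1$ and let $\delta=v(r)-v(r-1)$. Consider a player who sees both cells before deciding.

If $i'\ge\delta$, some optimal decision selects cell $i'$ whenever it holds a record. If $i'<\delta$, concavity makes it optimal to select nothing. In both cases her decision about cell $i'$ need not depend on cell $i$.

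Opening $i'$ first therefore attains her value, which is at least the value of opening $i$ first. ∎

**Theorem 3.3.** *Let $y_1\ge\dots\ge y_m$ be the group sizes in sorted order, and let $B_y=A_1A_2\cdots A_y$. For every $k$, the minimum of $f_n$ over all mechanisms is*
$$1-\frac1n\,(B_{y_1}B_{y_2}\cdots B_{y_m}0)(k).$$
*It is attained by interviewing whole groups from largest to smallest, with selections determined by backward induction.*

*Proof.* By Lemma 3.1 it suffices to solve the record game. Order the rows by decreasing length. Let $x$ list the number of cells opened in each row, and let $V(x)$ be the optimal remaining value, as a function of the slots left.

The decreasing rearrangement $x^*$ of $x$ also satisfies $x_g^*\le y_g$. Let $W(x^*)$ be the value of completing the state $x^*$ row by row. We show that $V(x)\le W(x^*)$ by induction on the number of unopened cells.

Suppose the player opens a cell of index $i$ and reaches the state $\tilde x$. By induction, this move is worth at most $A_iW(\tilde x^*)$. The vector $\tilde x^*$ arises from $x^*$ by increasing its first entry equal to $i-1$, say in row $g$.

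Every row before $g$ has at least $i$ opened cells in $x^*$, so all its unopened cells have index greater than $i$. By Lemma 3.2, moving $A_i$ past these cells does not decrease the value. The resulting order is exactly the row-by-row completion of $x^*$. Hence $A_iW(\tilde x^*)\le W(x^*)$, which completes the induction.

At $x=0$, the stated schedule attains the bound. ∎

This mechanism does not need to know the direction of the bias. However, it ignores all comparisons between groups, so it gains nothing when the bias is mild or absent. We now ask how much can be gained in those cases.

## 4 Cost of Implicit Bias

### 4.1 A Lower Bound for All Mechanisms

We need two lemmas, whose proofs are in the appendices. The first says that a player must either reject valuable records or risk using many slots.

Consider $\mu\le m$ rows of lengths $y_1,\dots,y_\mu$, opened in a fixed order. Call the order *$\ell$-balanced* if the following holds. Whenever a cell $i$ of a row $g$ with $x=i/y_g\ge e^{-\ell}/2$ is opened, no row $g'$ has an opened cell beyond $4xy_{g'}$. A single row is always balanced.

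Let $X$ be the number of records selected, and let $L$ be the sum of $i/y_g$ over rejected records. The player may use side information, provided the unopened cells remain independent of her past.

**Lemma 4.1.** *Let $\ell\ge1$, $1\le z\le e$ and $\mu I(z)\le1$. Suppose the order is $\ell$-balanced and every $y_g\ge6\ell e^\ell$. Then for a constant $c_m>0$,*
$$e^{\ell}\,\mathbb EL+e^{\mu\ell I(z)}\,\Pr[X\ge\mu(z\ell-1)]\ \ge\ c_m\,\ell^{-3\mu/2}.$$

The second lemma identifies the run of bad luck that is hardest to survive. In it, $\ell_s$ is the logarithmic length of a stretch of interviews, and $z_s$ is the factor by which records there exceed their usual rate.

**Lemma 4.2.** *Suppose $K=K(a,b,d)>ea$. Then there exist $D\in[0,\min(a,d)]$, lengths $\ell_0=a-D$ and $\ell_1,\dots,\ell_m\in[0,D]$, and rates $z_0,\dots,z_m\in[1,e]$ with the following properties. Writing $S_s=\sum_{t<s}\ell_tI(z_t)$,*
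$$\sum_{s=0}^m z_s\ell_s=K\qquad\text{and}\qquad S_s+\ell_s\le b\quad(1\le s\le m).$$

**Theorem 4.3.** *Let $a\ge2$, $0\le b\le a$ and $n\ge4e^a$. Every mechanism with $f_0\le e^{-a}$ and $f_j\le e^{-b}$ has*
$$k\ge K(a,b,\ln j)-O(\log a).$$

*Proof.* Since $K\le C_ma$, we may assume that $a$ is large. Put $\lambda=(2m+2)\ln a$. Name candidates by their group and queue position, so that the true ranking of these names is uniform.

**Step A: The unbiased run.** Without bias, the ranking is uniform among those consistent with the history. Whichever queue is called, the $i$th interviewee is therefore a contender with probability $1/i$, independently of the past. Such a contender is the best candidate with probability $i/n$.

The mechanism thus plays a single row of length $n$, with $\mathbb EL=f_0$. Apply Lemma 4.1 with $z=e$ and $\ell=a-\lambda$. Its first term is at most $e^{-\lambda}$, which is smaller than the right side, so its second term is positive. Hence
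$$k\ge ea-O(\log a).$$

If $K=ea$, we are done. Otherwise take $D,\ell_s,z_s$ from Lemma 4.2. If $D\le\lambda+1$, then $K\le ea+O(\log a)$ and we are again done. So assume $D>\lambda+1$.

**Step B: A bias that is discovered late.** Set
$$J=\lfloor e^D\rfloor,\qquad T=\lfloor n/(2J)\rfloor,\qquad w=\lfloor pJ/2\rfloor.$$
Then $T\ge ne^{-D}/4\ge e^{\ell_0}$ and $w\ge pe^D/8$.

Let $U$ be the set of the $J$ truly best candidates. Consider the bias that sorts $U$ by group, with group $m$ on top, and leaves everyone else in place. Its level is at most $J\le j$.

Let $\sigma$ consist of the mechanism's random seed and the first $T$ steps of its *unbiased* run. Let $r(\sigma)$ be the number of slots then left. Call $U$ *good* if it avoids these $T$ interviewees and contains at least $w$ members of each group.

Given $\sigma$, each $J$-set that avoids the interviewees equals $U$ with probability $1/\binom nJ$. A uniform $J$-set meets the interviewees with probability at most $JT/n\le1/2$. By Chebyshev's inequality, it has fewer than $w$ members of some group with probability at most $4m/(pJ)\le1/4$. Therefore
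$$\Pr[U\text{ is good}\mid\sigma]\ge1/4.$$

When $U$ is good, the biased and unbiased runs agree for $T$ steps. Condition further on $U$ and on the ranking outside $U$. The true order inside $U$ is still uniform, and the biased run reveals only its within-group comparisons. So the mechanism faces the separating bias on $U$ with $r(\sigma)$ slots.

Let $\Lambda(r)$ be the optimal loss with $r$ slots in the record game with $m$ rows of length $w$. Lemma 3.1 and the remark on shortening rows give
$$e^{-b}\ \ge\ \frac{\mathbb E\,\Lambda(r(\sigma))}{4J}.\tag{4}$$

**Step C: Removing the adaptive schedule.** Define an auxiliary player with $k$ slots. She first plays a row $0$ of length $T$ by simulating the unbiased run. She then plays fresh rows $1,\dots,m$ of length $w$ optimally, with $r(\sigma)$ slots. By Theorem 3.3, she may play these rows one after another.

Let $L_s$ be the quantity $L$ for row $s$. Step A and (4) give
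$$\mathbb EL_0\le\frac nT\,e^{-a}\le4e^{-\ell_0},\qquad \sum_{s\ge1}\mathbb EL_s\le\frac{4J}{w}\,e^{-b}=O(e^{-b}).$$
By Lemma 4.2, it follows that $e^{S_s+\ell_s}\,\mathbb EL_s=O(1)$ for every $s$.

**Step D: Counting slots.** Call row $s$ *long* if $\ell_s\ge\lambda+1$. Let $G_s$ be the event that the player selects at least $z_t(\ell_t-\lambda)-1$ records in every long row $t<s$. Put $P_s=e^{S_s}\Pr[G_s]$, so that $P_0=1$. Let $\eta=c_ma^{-3/2}$, which is less than $1$.

For a long row $s$, apply Lemma 4.1 conditionally on the earlier rows, with $\mu=1$, $z=z_s$ and $\ell=\ell_s-\lambda$. Its length condition holds because the row has at least $pe^{\ell_s}/8$ cells. Integrating over $G_s$ and multiplying by $e^{S_s}$ gives
$$\eta P_s\le O(e^{-\lambda})+P_{s+1}.$$
This inequality is trivial for a row that is not long. Consequently
$$P_{m+1}\ge\eta^{m+1}-O(a^{-2m-2})>0.$$
So $G_{m+1}$ has positive probability. On this event the player uses at least $\sum_sz_s\ell_s-O(\lambda)=K-O(\log a)$ slots. ∎

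### 4.2 Random Order and Fixed Quotas

A *quota mechanism* divides its slots among the groups in advance, and may use any schedule. Let $\zeta_m\in(1,e)$ solve $I(\zeta_m)=1/m$, and put $R_m=m\zeta_m$.

**Theorem 4.4.** *Let $a\ge2$, and let $n$ be sufficiently large in terms of $a,m,p$. To achieve $f_n\le e^{-a}$, a mechanism in random order needs $R_ma-O(\log a)$ slots. A quota mechanism needs $ema-O(\log a)$ slots.*

*Proof.* Again assume that $a$ is large, and put $\ell=a-\lambda$ with $\lambda$ as above. Under the separating bias, the failure probability is at least $p\,\mathbb EL$ by Lemma 3.1.

In random order, the fraction of each group seen by step $s$ differs from $s/n$ by $o(1)$ in probability, uniformly in $s$. For large $n$, the order is therefore $\ell$-balanced with probability at least $1/2$. Some balanced order then has conditional failure probability at most $2e^{-a}$. Lemma 4.1 with $\mu=m$ and $z=\zeta_m$ gives $k\ge m(\zeta_m\ell-1)$.

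For quotas, apply Lemma 4.1 to each row with $\mu=1$ and $z=e$, treating the other rows as private randomness. Each quota must be at least $e\ell-1$. ∎

## 5 Diversity Policies

### 5.1 Window Policy

A simplified form of Li's window mechanism matches Theorem 4.4. It rejects the first $\lfloor e^{-a-1}n_g\rfloor$ members of each group and selects every later record while slots remain.

**Proposition 5.1.** *In any order of the groups, this policy has $f_n\le e^{-a}$ with $R_ma+O(1)$ shared slots. It has the same guarantee with a quota of $ea+O(1)$ slots per group.*

*Proof.* By (3) and Markov's inequality, the shared version fails with probability at most
$$e^{-a-1}+z^{m-k}e^{m(a+1)(z-1)}.$$
Take $z=\zeta_m$, for which $1+m(z-1)=R_m\ln z$. For quotas, apply the same calculation to each group with $z=e$. ∎

So under unrestricted bias, the window policy is nearly optimal for random order, and random order is nearly the worst possible schedule.

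### 5.2 The Minority-First Mechanism

The mechanism $\mathrm{MF}(k,a)$ interviews whole groups in the order $1,2,\dots,m$. While slots remain, it selects as follows.

- **In group 1,** reject the first $\lfloor e^{-a}n_1\rfloor$ candidates and select every later contender.
- **On reaching a group $g\ge2$ with $r$ slots,** let $h=m-g+1$ and $t=e^{-r/C_h}$. Among the first $\lfloor tn_g\rfloor$ candidates, select only the first $2h$ contenders. After that, select every contender.

With two groups, the second rule allows at most two selections in the first $e^{-r/e}$ fraction of the majority.

This schedule makes comparisons between groups safe to use. The best candidate is perceived above everyone in their own and earlier groups, and so is always a contender. The early cap handles the unknown size of the bias. Under mild bias it rarely binds, and under severe bias it acts as an exploration period.

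**Theorem 5.2.** *There is a constant $\kappa=\kappa(m,p)$ such that, for all $n$, $k$, $a\ge0$, $j\ge1$ and $\theta\in[0,1]$, the mechanism $\mathrm{MF}(k,a)$ satisfies*
$$f_j\le e^{-a}+\kappa\,e^{-\theta k+a(e^\theta-1)}\,j^{\psi_{m-1}(\theta)}.$$

*Proof.* Fix a bias of level at most $j$ and condition on both rankings. Only the queues remain random, and they are independent.

Let $\rho$ be the true rank of the best minority candidate, and put $\Delta=j\rho$. Call a member of a group $g\ge2$ *eligible* if they are perceived above all members of the earlier groups. Each such group has at most $\Delta$ eligible members. Its contenders are exactly the records in the subsequence of its eligible members.

Let $F_h(r)$ be the probability that the mechanism, entering the last $h\le m-1$ groups with $r$ slots, does one of two things:

- it rejects the last contender of some group because of the cap; or
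- it calls for more than $r$ selections.

Set $F_h(r)=1$ for $r<0$. We claim that there are constants $\kappa_h\ge1$, depending only on $h$, such that
$$F_h(r)\le\kappa_h\,e^{-\theta r}\Delta^{\psi_h(\theta)}\qquad\text{for all }r\in\mathbb Z,\ \theta\in[0,1].\tag{5}$$

The claim is immediate if $h=0$ or $r<0$. Let $h\ge1$ and $r\ge0$, and let $X$ be the number of selections called for in the current group. The cap can reject its last contender only if its best eligible member and $2h$ other eligible members all arrive in the early period. Hence
$$F_h(r)\le t\min\{1,(t\Delta)^{2h}\}+\mathbb E\,F_{h-1}(r-X),\qquad t=e^{-\theta_hr}.\tag{6}$$

**The first term.** Write $\psi=\psi_h(\theta)$. By (1), we have $0\le\psi\le2h$ and $\theta_h(1+\psi)\ge\theta$. The first term is therefore at most
$$t(t\Delta)^\psi\le e^{-\theta r}\Delta^\psi.$$

**The second term.** Apply (3) once to the subsequence of eligible members, and once to the records after the early period. This gives two bounds:
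$$\mathbb E\,e^{\theta X}\le e\,\Delta^{e^\theta-1},\qquad \mathbb E\,e^{\theta X}\le e^{2h+1}\,t^{-(e^\theta-1)}.\tag{7}$$

For $\theta\ge\theta_{h-1}$, the induction hypothesis and the first bound give
$$\mathbb E\,F_{h-1}(r-X)\le e\kappa_{h-1}\,e^{-\theta r}\Delta^{\psi_{h-1}(\theta)+e^\theta-1}=e\kappa_{h-1}\,e^{-\theta r}\Delta^{\psi_h(\theta)}.$$

Next, use the induction hypothesis at $\theta_{h-1}$, where $\psi_{h-1}$ vanishes, together with the second bound. Since $\theta_he^{\theta_{h-1}}=\theta_{h-1}$,
$$\mathbb E\,F_{h-1}(r-X)\le e^{2h+1}\kappa_{h-1}\exp\left(-\theta_{h-1}r+\theta_hr(e^{\theta_{h-1}}-1)\right)=e^{2h+1}\kappa_{h-1}\,e^{-\theta_hr}.$$
This gives the required bound for all $\theta\le\theta_h$.

On $[\theta_h,\theta_{h-1}]$ the function $\psi_h$ is affine, so a weighted geometric mean of the two endpoint bounds applies. This proves (5) with $\kappa_h=1+e^{2h+1}\kappa_{h-1}$.

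**The minority group.** Let $X_1$ be the number of selections called for in group 1. The best candidate is lost in that group's exploration period with probability at most $e^{-a}$. By (3) and (5), the conditional failure probability is at most
$$e^{-a}+\mathbb E\,F_{m-1}(k-X_1)\le e^{-a}+e\kappa_{m-1}\,e^{-\theta k+a(e^\theta-1)}(j\rho)^{\psi_{m-1}(\theta)}.$$
Finally, $\Pr[\rho>s]\le(1-p)^s$ for integers $s\ge0$, so $\mathbb E\rho^{2m}=O(1)$. Averaging over the rankings completes the proof. ∎

## 6 Algorithm Selection

### 6.1 One Family of Mechanisms Suffices

A designer may ask for a different guarantee at each level of bias. The next theorem gives the cost of any such list.

**Theorem 6.1.** *There is a constant $c=c(m,p)$ with the following property. Let $a\ge2$ and $b_1,\dots,b_n\in[0,a]$, and put*
$$K^*=\max_{1\le j\le n}K(a,b_j,\ln j).$$
*Consider the requirements $f_0\le e^{-a}$ and $f_j\le e^{-b_j}$ for all $j$.*

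1. *If $n\ge4e^a$, every mechanism that meets them has $k\ge K^*-c\ln a$.*
2. *If $k\ge K^*+c$, then $\mathrm{MF}(k,a+1)$ meets all of them.*

*Proof.* Part 1 is Theorem 4.3, applied to a maximizing $j$.

For part 2, fix $j$ and let $\theta$ attain the minimum in (2) for $K(a,b_j,\ln j)$. Since $\theta\ge\theta_{m-1}$, Theorem 5.2 gives
$$f_j\le e^{-a-1}+\kappa\,e^{e-1}e^{-c\theta_{m-1}}e^{-b_j}.$$
For a large constant $c$, this is at most $e^{-b_j}$. Taking $j=1$ and $\theta=1$, and using $k\ge ea+c$, gives $f_0\le f_1\le e^{-a}$ in the same way. ∎

The mechanism in part 2 does not use the numbers $b_j$. Once the guarantee without bias is fixed, the guarantees at different levels compete for at most $O(\log a)$ slots.

**Corollary 6.2.** *Let $k\ge2$ and $n\ge e^{c'k}$, for a suitable constant $c'=c'(m,p)$. For every mechanism $M$ with $k$ slots, there is a minority-first mechanism $M'$ with $k+O(\log k)$ slots such that*
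$$f_j(M')\le f_j(M)\qquad\text{for all }j=0,1,\dots,n.$$

*Proof.* Choose $a'=O(k)$ with $a'\ge2$ and $ea'-c\ln a'>k$. Choose $c'$ so that $n\ge4e^{a'}$. Part 1 of Theorem 6.1, with all $b_j=0$, shows that $f_0(M)>e^{-a'}$.

Put $a=-\ln f_0(M)<a'$ and $b_j=-\ln f_j(M)\le a$. If $a\ge2$, part 1 gives $K^*\le k+O(\log k)$, and part 2 supplies $M'$. If $a<2$, apply part 2 with $a$ and every $b_j$ replaced by $2$. This takes $O(1)$ slots. ∎

In particular, $M$ may be optimal for any prior over the levels, with the worst form of bias at each level. It may also update that prior as it runs. All of this saves at most $O(\log k)$ slots over the minority-first family.

### 6.2 Analysis of the Shortlist Length

Let $\varepsilon=e^{-a}$, with $a\ge2$ and $n\ge4e^a$.

**Uncertain existence.** Suppose, as Li does, that a bias of level at most $j$ exists with probability $q>0$. The least $k$ for which $(1-q)f_0+qf_j\le\varepsilon$ is achievable is
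$$K\bigl(a,\ \max\{0,\,a-\ln(1/q)\},\ \ln j\bigr)+O(\log a).$$
Indeed, the conditions $f_0\le\varepsilon$ and $qf_j\le\varepsilon$ are necessary. The same conditions with $\varepsilon/2$ are sufficient, and this change moves $K$ by $O(1)$.

**Mild bias.** Taking $\theta=1$ in (2) shows that $f_j\le\varepsilon$ is achievable with
$$e\ln(1/\varepsilon)+(m-1)(e-1)\ln j+O(1)$$
slots. Thus no fixed level of bias changes the leading constant $e$ of the unbiased problem.

**Growing bias.** For two groups, (2) becomes
$$K(a,a,d)=ed+\min_{1/e\le\theta\le1}\frac{ae^\theta-d}{\theta}.$$
By (8) in Appendix B, the minimum is at $\theta=1/e$ exactly when $d\ge e^{1/e}(1-1/e)\,a$. The leading cost therefore stops growing at $j\approx\varepsilon^{-0.913}$.

**Unrestricted bias.** If $d\ge b$, the derivative (8) is nonnegative throughout. Therefore
$$K(a,b,d)=\max\{ea,\ C_{m-1}b+(C_m-C_{m-1})a\}.$$
For $m=2$ and $b=\gamma a$, this is the formula in the abstract. It equals the unbiased cost $ea$ exactly when $\gamma\le2-e^{1/e}\approx0.555$. For $b=a$ and any $m$, it equals $C_ma$.

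| Groups $m$ | No bias | Best schedule, $C_m$ | Random order, $R_m$ | Fixed quotas, $em$ |
|---|---|---|---|---|
| 2 | 2.718 | 3.927 | 4.311 | 5.437 |
| 3 | 2.718 | 5.066 | 5.764 | 8.155 |
| 4 | 2.718 | 6.171 | 7.145 | 10.873 |

**Figure 1.** The optimal coefficient of $\ln(1/\varepsilon)$ for large pools. The last three columns are for unrestricted bias.

The recursion for $C_m$ gives $C_m=m+\frac12\ln m+O(1)$. Expanding $I$ near $1$ gives $R_m=m+\sqrt{2m}+O(1)$. The number $R_2$ is also Devroye's constant for the height of random binary search trees [16].

## 7 Conclusion

### 7.1 Discussion

When the direction of the bias is known, the interview schedule is itself a remedy. If the disfavored group goes first, no candidate is ever compared with an earlier candidate whom the bias favors over them. Rejecting non-contenders is then safe at every level of bias. Bias can only create additional contenders, and a small early cap limits the slots they consume.

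These gains extend to each group. Conditional on the group of the best candidate, the failure probability at level $j$ is at most $f_j/p$.

### 7.2 Further Exploration

Theorem 3.3 is exact, but our other optimality results allow $O(\log k)$ additional slots. They do not identify the best mechanism for a short list, such as Li's example with $k=7$. It would be useful to know whether a refinement of the mechanism reduces this gap to a constant.

Two larger questions remain. We determined the cost of random order only for unrestricted bias, so the full analogue of Theorem 6.1 in random order is open. The same is true when the direction of the bias is unknown.

## Appendix

### A. Proof of Lemma 4.1

Write $I=I(z)$ and $N=\lfloor z\ell\rfloor$.

**An event with many late records.** In a row of length $y$, let $\tau_1>\tau_2>\cdots$ be the positions of the records, read backwards. Then $\tau_1$ is uniform on $\{1,\dots,y\}$. Given $\tau_1,\dots,\tau_u$ with $\tau_u\ge2$, the position $\tau_{u+1}$ is uniform on $\{1,\dots,\tau_u-1\}$.

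With independent exponential variables $\xi_u$ of mean one, we may therefore write
$$\tau_1=\lceil ye^{-\xi_1}\rceil,\qquad\tau_{u+1}=\lceil(\tau_u-1)e^{-\xi_{u+1}}\rceil.$$
Let $\Xi_u=\xi_1+\dots+\xi_u$. By induction, $\tau_u\ge ye^{-\Xi_u}-(u-1)$.

Suppose that $\Xi_u\le u/z$ for all $u\le N$. Since $ye^{-\ell}\ge2N$, all of $\tau_1,\dots,\tau_N$ exist, and
$$\tau_u\ge\tfrac12\,ye^{-u/z}\qquad(1\le u\le N).\tag{A}$$

We bound the probability of this event by the classical cyclic-shift argument [17]. Starting just after an index that maximizes $\Xi_u-u\Xi_N/N$ gives a cyclic shift of $(\xi_1,\dots,\xi_N)$ whose $u$th partial sum is at most $u\Xi_N/N$ for every $u$. So (A) has probability at least
$$\frac{\Pr[\Xi_N\le N/z]}N\ \ge\ \frac{\Pr[\mathrm{Poisson}(N/z)=N]}N\ \ge\ \frac{e^{-(N/z)I}}{eN^{3/2}}\ \ge\ \frac{e^{-\ell I}}{eN^{3/2}}.$$
Here we used $N!\le e\sqrt N\,(N/e)^N$.

Let $\mathcal B$ be the event that (A) holds in every row. By independence,
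$$\Pr[\mathcal B]\ge e^{-\mu\ell I}\,(eN^{3/2})^{-\mu}.$$

**The price of rejecting one of these records.** On $\mathcal B$, either $X\ge\mu N$, or the player rejects one of the last $N$ records of some row. Suppose she rejects such a record in cell $i$ of row $g$. Then $x=i/y_g\ge e^{-\ell}/2$.

Every positive integer $u<z\ln(1/(8x))$ is at most $N$. By (A), each row $g'$ therefore has at least $z\ln(1/(8x))-1$ records beyond cell $4xy_{g'}$. The order is balanced, so these cells are unopened at the time of the rejection and are independent of it.

By (3) and Markov's inequality, one row has that many records there with probability at most
$$z\,x^{1-z}\cdot z\,(8x)^{z\ln z}\le c_0\,x^I,\qquad c_0=e^28^e.$$
All rows do so with probability at most
$$c_0^\mu\,x^{\mu I}\le2c_0^\mu\,e^{\ell(1-\mu I)}\,x,$$
where we used $\mu I\le1$ and $x\ge e^{-\ell}/2$.

Multiply by the probability of rejecting a record in this cell, and sum over cells. This gives
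$$\Pr[\mathcal B]\le\Pr[X\ge\mu N]+2c_0^\mu\,e^{\ell(1-\mu I)}\,\mathbb EL.$$
Multiplying by $e^{\mu\ell I}$ and using $z\ell-1\le N\le e\ell$ proves the lemma. ∎

### B. Proof of Lemma 4.2

Let $\phi(\theta)$ be the fraction minimized in (2). For $1\le h\le m-1$, put
$$Q_h=a+(m-1-h)d,\qquad\beta_h(\theta)=b-Q_hI(e^\theta).$$
On $[\theta_h,\theta_{h-1}]$, the definition of $\psi_{m-1}$ gives $\theta\phi(\theta)=b+Q_h(e^\theta-1)+d(C_h\theta-1)$. Direct calculation then shows that
$$\phi'(\theta)=\frac{d-\beta_h(\theta)}{\theta^2},\tag{8}$$
$$\phi(\theta)=e^\theta Q_h+C_h\beta_h(\theta)+\bigl(d-\beta_h(\theta)\bigr)\bigl(C_h-1/\theta\bigr).\tag{9}$$

**The minimizer.** Let $\theta$ minimize $\phi$, so that $\phi(\theta)=K$. Write $z=e^\theta$ and $I=I(z)$. We choose $h$ and $\beta=\beta_h(\theta)$ according to three cases.

- If $\theta_h<\theta<\theta_{h-1}$ for some $h$, then (8) gives $\beta=d$.
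- If $\theta=1$, take $h=1$. The left derivative is nonpositive, so $d\le\beta=b-Q_1\le0$. Hence $\beta=d$.
- If $\theta=\theta_h$ for some $1\le h\le m-1$, the right derivative gives $\beta\le d$. When $h<m-1$, the left derivative gives $\beta+dI=\beta_{h+1}(\theta)\ge d$. When $h=m-1$, identity (9) and $K>ea$ give $\beta>0$.

In every case $0\le\beta\le d$ and the last term of (9) vanishes. Thus
$$K=zQ_h+C_h\beta.$$

Put $D=\beta$ if $h=m-1$, and $D=d$ otherwise. Then $Q_h=a+(m-1-h)D$ and $\beta+DI\ge D$. The latter inequality says that
$$D+(Q_h-D)I\le b.\tag{10}$$
We also have $D\le b\le a$. This is clear when $D=\beta$. Otherwise $Q_h\ge D$, and it follows from (10).

**The first stretches.** Set $\ell_0=a-D$ and $\ell_1=\dots=\ell_{m-h}=D$, and give each of them the rate $z$. Their total length is $Q_h$, so they contribute $zQ_h$ to $\sum_sz_s\ell_s$. By (10), they satisfy $S_s+\ell_s\le b$ for $1\le s\le m-h$. After them, $b-S_{m-h+1}=\beta$.

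**The last $h$ stretches.** Put $\gamma_h=\beta$. For $u=h,h-1,\dots,1$, give the next stretch the length $\gamma_u$ and the rate $e^{\theta_{u-1}}$, and set
$$\gamma_{u-1}=\gamma_u\bigl(1-I(e^{\theta_{u-1}})\bigr)=\gamma_u\,e^{\theta_{u-1}}(1-\theta_{u-1}).$$
Each of these stretches has length at most $\beta\le D$ and satisfies $S_s+\ell_s=b$.

The recursion for $C_u$ gives
$$C_u\gamma_u=e^{\theta_{u-1}}\gamma_u+C_{u-1}\gamma_{u-1},$$
and $\gamma_0=0$ because $\theta_0=1$. So these stretches contribute $C_h\beta$, and the total is $K$. ∎
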